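\documentclass[aip,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\td}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Sparsity Thresholds for Penalized Optimization on the Grassmann Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sum of the row norms of an orthonormal basis is a sparsity-promoting penalty on the $r$-dimensional subspaces of $\R^n$.
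Otto, Macchio, and Rowley proved that when it is added to a differentiable objective with a sufficiently large factor $\gamma$, every global minimizer has exactly $r$ nonzero rows.
Their threshold comes from a compactness argument.
Under the same hypotheses, we show that the optimal threshold in terms of a bound $L$ on the gradient of the objective is $L(1+\sqrt{1+1/r})\arctan\sqrt r$, which is less than $\pi L$ in every dimension.
We then treat all other levels of sparsity.
The factor needed to guarantee fewer than $r+m$ nonzero rows is of order $L\sqrt{(1+\log N)/m}$, where $N=\min\{r,m\}$, and we find its exact leading constant as $N\to\infty$.
For twice differentiable objectives, we also determine the optimal threshold beyond which all local minimizers have $r$ nonzero rows, and we bound their number of nonzero rows for every $\gamma>0$.
\end{abstract}

\maketitle

\begin{quotation}
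A reduced-order model can be evaluated quickly when its encoder reads only a few state variables.
These variables can be selected during training by adding a penalty to the cost function, but one must then decide how strong the penalty should be.
We answer this question for a penalty that depends only on the subspace spanned by the encoder's weights.
The strength that guarantees a given number of selected variables is set by the steepness of the cost function, through constants that do not grow with the number of state variables.
Guarantees in terms of the cost function's curvature cover weights that are only locally optimal.
\end{quotation}

\section{Introduction}
\label{sec:intro}

Projection-based models of sparsely coupled dynamical systems are cheap to evaluate when the weight matrix $\Psi\in\R^{n\times r}$ in the encoder's input layer has few nonzero rows.
In the constrained autoencoders of Otto, Macchio, and Rowley~\cite{OMR}, penalizing a norm of $\Psi$ is unsuitable because shrinking the encoder inflates the decoder.
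They therefore penalize the sum of the row norms of an orthonormal basis for $\Range(\Psi)$.
Their Theorem~3 states that this penalty is exact: above some finite penalty factor, each global minimizer has $r$ nonzero rows, the smallest possible number.
The theorem does not give the size of this factor or its dependence on $n$ and $r$.
It also gives no sparsity guarantee for smaller factors or for local minimizers.

The same functional was introduced earlier for joint sparse recovery by Petrosyan, Tran, and Webster~\cite{PTW}, who computed its gradient.
Petrosyan, Pieper, and Tran~\cite{PPT} proved recovery and existence results for it and analyzed a proximal algorithm.
Recently, Li, Wang, Zhang, and Bai~\cite{LWZB} developed eigenvector-based solvers for the penalized problem on the Stiefel manifold and examined the limit of large penalty factors.
When $r=1$ the functional is the ratio of the $\ell^1$ and $\ell^2$ norms, for which Tao, Zhang, and Zhao~\cite{TZZ} bound the magnitudes of the nonzero entries of local minimizers in least-squares problems.
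To our knowledge, the optimal thresholds and the bounds on the number of rows given below have not appeared before.

Our main result identifies the optimal threshold in the theorem of Otto, Macchio, and Rowley and extends that theorem to every level of sparsity, with no additional hypothesis.
In particular, if $L$ bounds the gradient of the objective and $\gamma$ is the penalty factor, then a global minimizer has at most $r+\pi^2(5+\log r)L^2/\gamma^2$ nonzero rows.
For an $\ell^1$ penalty in Euclidean space, the first-order conditions bound the number of nonzero entries by $L^2/\gamma^2$, so one might expect the logarithm to be removable.
We show that it is necessary and compute its asymptotic coefficient.
A second theorem gives sharp guarantees for local minimizers.

Several of our tools have established origins.
The passage from an error bound to an exact penalty follows Clarke~\cite{Clarke}, and we express it using the global slope of metric analysis~\cite{AGS}.
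Deleting rows one at a time is a technique from subset selection, used by de Hoog and Mattheij~\cite{dHM} and by Avron and Boutsidis~\cite{AB}.
Random sampling with reweighting is standard for decompositions of the identity, as in the work of Rudelson~\cite{Rudelson}.
Chen, Xu, and Ye~\cite{CXY} used second-order conditions on the support to study local minimizers of $\ell^p$ penalties.

Section~\ref{sec:setting} formulates the problem and reduces it to a geometric property of the penalty.
Global minimizers are treated in Section~\ref{sec:global} and local minimizers in Section~\ref{sec:local}.
Complete proofs are collected in the appendices.

\section{Sparsity-promoting optimization on the Grassmann manifold}
\label{sec:setting}

Let $1\le r<n$, and let $\Gr_{n,r}$ be the manifold of $r$-dimensional subspaces of $\R^n$.
We represent $\V\in\Gr_{n,r}$ by a matrix $U\in\R^{n\times r}$ whose columns are an orthonormal basis.
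Tangent vectors are matrices $X$ with $U^TX=0$, measured in the Frobenius norm.
The resulting geodesic distance is $\dist(\V,\W)=(\sum_a\theta_a^2)^{1/2}$, where $\pi/2\ge\theta_1\ge\cdots\ge\theta_r\ge0$ are the principal angles between the subspaces~\cite{EAS}.

Write $u_i^T$ for the $i$th row of $U$ and $d_i=\|u_i\|$ for its Euclidean norm.
These norms depend only on $\V$, lie in $[0,1]$, and satisfy $\sum_i d_i^2=r$.
The penalty is
\begin{equation}
\boxed{\;R(\V)=\sum_{i=1}^n d_i-r=\sum_{i=1}^n d_i(1-d_i).\;}
\end{equation}
The support of $\V$ is $\{i:d_i>0\}$, and $\|\V\|_0$ denotes its size.
The penalty is nonnegative and vanishes exactly on the coordinate subspaces, which are those with $\|\V\|_0=r$.

We adopt the hypotheses of Otto, Macchio, and Rowley.
Let $\mathcal M$ be a smooth manifold, possibly a single point, holding the remaining optimization variables.
Let $J_0\ge0$ be continuously differentiable on an open set $\Omega\subset\mathcal M\times\Gr_{n,r}$.
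We call $J_0$, together with a level $M$, \emph{admissible} if $S_M=\{(x,\V)\in\Omega:J_0(x,\V)\le M\}$ is compact and contains a point $(x_0,\V_0)$ with $R(\V_0)=0$.
For $\gamma>0$ we set
\begin{equation}
J_\gamma(x,\V)=J_0(x,\V)+\gamma R(\V),
\qquad
L=\max_{S_M}\|\nabla_{\V}J_0\|.
\end{equation}
Since $J_0\le J_\gamma$ and $J_\gamma(x_0,\V_0)\le M$, global minimizers of $J_\gamma$ exist and belong to $S_M$.

For an integer $1\le m\le n-r$, we define the \emph{sparsity threshold} $\Gamma_{n,r}(m)$ to be the least constant such that, for every admissible objective,
\begin{equation}
\gamma>\Gamma_{n,r}(m)\,L
\quad\Longrightarrow\quad
\|\V\|_0<r+m \ \text{ at every global minimizer of } J_\gamma.
\end{equation}
Thus $m=1$ corresponds to exact penalization.
The thresholds are determined by the global slope
\begin{equation}
\sigma(\V)=\sup_{\W\ne\V}\frac{\big(R(\V)-R(\W)\big)_+}{\dist(\V,\W)},
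\end{equation}
which is finite because $R$ is Lipschitz.

\begin{proposition}[Thresholds and slopes]
\label{prop:slope}
For an admissible objective, every global minimizer $(x,\V)$ of $J_\gamma$ satisfies $\gamma\,\sigma(\V)\le L$. Moreover,
\begin{equation}
1/\Gamma_{n,r}(m)=\inf\big\{\sigma(\V):\V\in\Gr_{n,r},\ \|\V\|_0\ge r+m\big\}.
\label{eqn:duality}
\end{equation}
\end{proposition}
\begin{proof}
One direction compares values along geodesics, and the other uses smoothed distance functions as objectives. See Appendix~\ref{app:reduction}.
\end{proof}

The next example shows that the penalty can be small far from its minimizers, even in high dimensions.

\begin{example}[The zero-sum subspace]
\label{ex:simplex}
Let $\V_\triangle$ consist of the vectors supported on the first $r+1$ coordinates whose entries sum to zero.
Its nonzero rows have $d_i^2=r/(r+1)$, so
\[
R(\V_\triangle)=\sqrt{r(r+1)}-r<1/2.
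\]
A coordinate subspace $\mathcal E$ omits some index $j\le r+1$.
The unit vector $Uu_j/d_j\in\V_\triangle$ has $j$th entry $d_j$, so its distance from $\mathcal E$ is at least $d_j$.
Hence $\dist(\V_\triangle,\mathcal E)\ge\arcsin d_j=\arctan\sqrt r=\kappa_rR(\V_\triangle)$, where
\begin{equation}
\kappa_r=\Big(1+\sqrt{1+1/r}\Big)\arctan\sqrt r .
\end{equation}
Writing $\kappa_r=\theta+\theta/\sin\theta$ with $\theta=\arctan\sqrt r$, we see that $\kappa_r$ increases from $\kappa_1\approx1.896$ to the limit $\pi$.
\end{example}

\section{Sparsity of global minimizers}
\label{sec:global}

\subsection{A sharp error bound}

No subspace has a worse ratio of distance to penalty than the one in Example~\ref{ex:simplex}.

\begin{proposition}[Error bound]
\label{prop:error}
For every $\V\in\Gr_{n,r}$ there is a coordinate subspace $\mathcal E$ with $\dist(\V,\mathcal E)\le\kappa_rR(\V)$.
The constant is optimal for all $n>r$.
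\end{proposition}
\begin{proof}
We repeatedly delete a shortest nonzero row and compare the distance traveled with the decrease in $R$. The calculation is in Appendix~\ref{app:exact}.
\end{proof}

\subsection{Thresholds at every level of sparsity}

An encoder that reads only $r$ variables may be too restrictive, so it is useful to know what weaker penalties achieve.
The answer involves the constant
\begin{equation}
c_*=2\int_0^{\pi/2}\frac{\sin^2t}{t}\td t\approx1.648 .
\end{equation}

\begin{theorem}[Global minimizers]
\label{thm:global}
Let $1\le m\le n-r$ and $N=\min\{r,m\}$.
\begin{enumerate}
\item[(a)] The threshold for exact penalization is $\Gamma_{n,r}(1)=\kappa_r<\pi$.
\item[(b)] For all $n$, $r$, and $m$,
\begin{equation}
\frac16\sqrt{\frac{5+\log N}{m}}\le\Gamma_{n,r}(m)\le\pi\sqrt{\frac{5+\log N}{m}}.
\label{eqn:two_sided}
\end{equation}
\item[(c)] As $N\to\infty$, uniformly in $n$, $r$, and $m$,
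\begin{equation}
\Gamma_{n,r}(m)=\big(1+o(1)\big)\sqrt{\frac{\log N}{c_*\,m}}.
\label{eqn:asymptotic}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is deduced from Propositions~\ref{prop:slope} and~\ref{prop:error} in Appendix~\ref{app:exact}.
The upper bound in (b) comes from deleting many rows (Appendix~\ref{app:many}), and the upper bound in (c) from deleting rows at random (Appendix~\ref{app:random}).
Both lower bounds come from the subspaces in Example~\ref{ex:blocks}, which are analyzed in Appendix~\ref{app:blocks}.
\end{proof}

Applying part (b) with $m=\|\V\|_0-r$ shows that, for every admissible objective and every $\gamma>0$, each global minimizer obeys
\begin{equation}
\boxed{\;\|\V\|_0\le r+\pi^2(5+\log r)\,\frac{L^2}{\gamma^2}.\;}
\end{equation}
For instance, a factor of about $L\sqrt{(\log r)/(c_*r)}$ guarantees fewer than $2r$ rows when $r$ is large, whereas guaranteeing exactly $r$ rows takes about $\pi L$.

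\begin{example}[The source of the logarithm]
\label{ex:blocks}
Let the columns of $U$ have disjoint supports and be constant on them.
Give the $a$th column about $\lambda^2/a$ nonzero entries for $a\le q$, where $q\le\min\{r,\lambda^2\}$, and give each remaining column one entry.
The columns with indices between $a$ and $2a$ contribute on the order of $\lambda\sqrt a$ to the penalty, and removing this contribution takes a displacement of order $\sqrt a$.
Each dyadic group thus produces a slope of order $\lambda$.
Since the groups act at different distances, their slopes do not accumulate (Lemma~\ref{lem:blocks}).
Their supports do accumulate, to about $\lambda^2\log q$ rows.
\end{example}

\section{Sparsity of local minimizers}
\label{sec:local}

Training rarely comes with a certificate of global optimality, which makes guarantees for local minimizers desirable.
These require more than one derivative.
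On $\Gr_{r+1,r}$ the subspace $\V_\triangle$ is a smooth critical point of $R$.
If a continuously differentiable objective equals $\dist(\cdot,\V_\triangle)^{3/2}$ nearby, then $\V_\triangle$ is a strict local minimizer of $J_\gamma$ for every $\gamma$.
An upper bound on the Riemannian Hessian removes this obstruction. Define
\begin{equation}
\eta_1=1,\qquad \eta_r=r\sqrt{\frac{r}{r+1}}\quad(r\ge2).
\end{equation}

\begin{theorem}[Local minimizers]
\label{thm:local}
Let $\gamma>0$ and let $(x,\V)$ be a local minimizer of $J_\gamma$.
Suppose that $J_0(x,\cdot)$ is twice continuously differentiable near $\V$, and that at $\V$ its gradient has norm at most $L_*$ and the eigenvalues of its Hessian are at most $H$, where $H\ge0$.
\begin{enumerate}
\item[(a)] If $\gamma>\eta_rH$, then $\|\V\|_0=r$.
\item[(b)] For every $\gamma>0$,
\begin{equation}
\boxed{\;\|\V\|_0\le r\Big(1+\frac H\gamma\Big)^2+\frac{L_*^2}{\gamma^2}.\;}
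\label{eqn:local_bound}
\end{equation}
\end{enumerate}
The constant $\eta_r$ is optimal for all $n>r$.
Furthermore, for any integers $1\le b<H^2/\gamma^2$ and $0\le t<L_*^2/\gamma^2$ with $rb+t\le n$, some smooth objective has a strict local minimizer of $J_\gamma$ that satisfies these hypotheses and has $rb+t$ nonzero rows.
\end{theorem}
\begin{proof}
We test the second-order optimality condition along the geodesics that delete single rows.
The shortest row gives (a), and a weighted sum over all rows gives (b).
Appendix~\ref{app:local} contains the details and the extremal objectives.
\end{proof}

The last assertion shows that the coefficients of $rH^2/\gamma^2$ and $L_*^2/\gamma^2$ in \eqref{eqn:local_bound} cannot be reduced.

\begin{remark}
Taking $J_0=0$ shows that the only local minimizers of $R$ are the coordinate subspaces.
The local threshold $\eta_r$ nevertheless grows linearly with $r$, while $\kappa_r$ stays bounded.
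The reason is that $R$ is nearly flat around $\V_\triangle$ in $\Gr_{r+1,r}$, where its Hessian is $-I/\eta_r$.
\end{remark}

\section{Conclusion}

We have determined how strong the Grassmannian sparsity penalty must be to guarantee a prescribed number of nonzero rows.
For the smallest possible support, the thresholds are exact for both global and local minimizers.
For larger supports, the global threshold is known up to an absolute factor in all cases, and asymptotically when $r$ and $m$ are both large.

These results describe the worst case over objectives.
The bounds do not involve $n$ explicitly, but $L$ and $H$ may depend on $n$ in a given application.
Estimating them for the loss functions used in model reduction remains to be done.
The results also concern minimizers only, and we have not addressed the convergence of a training algorithm.

\appendix

\section{Geometry of the penalty}
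\label{app:geometry}

We use two classical inequalities~\cite{HJ}.
If square matrices $A$ and $B$ have decreasingly ordered singular values $\alpha_a$ and $\beta_a$, then $\Tr(A^TB)\le\sum_a\alpha_a\beta_a$ (von Neumann) and $\sum_a(\alpha_a-\beta_a)^2\le\|A-B\|_F^2$ (Mirsky).

Suppose that setting the coordinates in a set $T$ to zero maps $\V$ onto an $r$-dimensional subspace $\V'$.
The sum of the squared distances from the columns of $U$ to $\V'$ equals $\sum_a\sin^2\theta_a$, and it is at most $\sum_{i\in T}d_i^2$.
Since $\theta\le\frac\pi2\sin\theta$ on $[0,\pi/2]$,
\begin{equation}
\dist(\V,\V')\le\frac\pi2\Big(\sum_{i\in T}d_i^2\Big)^{1/2}.
\label{eqn:truncation}
\end{equation}

Now let $\|\V\|_0=k=r+m$ with $m\ge1$.
The subspaces whose support is contained in that of $\V$ form a totally geodesic copy of $\Gr_{k,r}$ with the same distance function, and on it $R$ is smooth near $\V$.
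When working there, we discard the zero rows of $U$ and put
\[
D=\diag(d_i),\qquad \Lambda=U^TD^{-1}U.
\]
The Euclidean gradient of $\sum_i\|u_i\|$ is $D^{-1}U$.
Its tangential part is the Riemannian gradient~\cite{PTW} of $R$ on $\Gr_{k,r}$, which we call $G$.
The rows of $D^{-1}U$ are unit vectors, so
\begin{equation}
G=D^{-1}U-U\Lambda,\qquad k=\|G\|_F^2+\|\Lambda\|_F^2.
\label{eqn:pythagoras}
\end{equation}
A geodesic with initial velocity $X$ has a representative~\cite{EAS} with $\ddot U(0)=-UX^TX$.
Writing $x_i^T$ for the rows of $X$, we obtain
\begin{equation}
\Hess R[X,X]=\sum_i\frac1{d_i}\Big(\|x_i\|^2-\frac{(x_i^Tu_i)^2}{d_i^2}\Big)-\Tr(X\Lambda X^T)\ \ge\ -\|\Lambda\|_{\mathrm{op}}\|X\|_F^2.
\label{eqn:hessian}
\end{equation}

\begin{lemma}[Short rows]
\label{lem:short}
Every set $T$ of $t$ nonzero rows satisfies
\[
\sqrt{m+1}\,\sum_{i\in T}d_i\ge t-\sigma(\V)\sqrt t .
\]
\end{lemma}
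\begin{proof}
Since $D^{-1}\succeq I$, all eigenvalues of $\Lambda$ are at least $1$.
Then \eqref{eqn:pythagoras} gives $\|\Lambda\|_{\mathrm{op}}^2\le k-(r-1)=m+1$.
The $i$th row of $G$ therefore has norm at least $1-d_i\sqrt{m+1}$.
Sum over $T$, apply the Cauchy--Schwarz inequality, and use $\|G\|_F\le\sigma(\V)$.
\end{proof}

We next construct a geodesic that deletes a row $j$ with $0<d_j<1$.
Choose the basis so that $u_j=(d_j,0,\ldots,0)^T$.
The first column of $U$ is then $d_je_j+(1-d_j^2)^{1/2}z$, where $z$ is a unit vector supported on the other $k-1$ nonzero rows.
The remaining columns are orthogonal to both $e_j$ and $z$.
Replacing the first column by $e_j\sin t+z\cos t$ gives a unit-speed geodesic $\V(t)$ in $\Gr_{k,r}$, which passes through $\V$ at $t=\arcsin d_j$.
For $0\le t\le\pi/2$ its row norms are
\begin{equation}
d_j(t)=\sin t,\qquad d_i(t)^2=d_i^2+(d_j^2-\sin^2t)\,z_i^2\quad(i\ne j).
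\label{eqn:geodesic}
\end{equation}
The subspace $\V(0)$ is obtained from $\V$ by setting coordinate $j$ to zero.

\begin{lemma}[Deleting a shortest row]
\label{lem:delete}
Let $\delta=d_j$ be the smallest nonzero row norm, so that $\delta^2\le r/k<1$, and let $\V'=\V(0)$.
Then $\|\V'\|_0=k-1$, no row other than $j$ becomes shorter, and
\[
\dist(\V,\V')=\arcsin\delta,\qquad
R(\V)-R(\V')\ge\frac{\delta}{1+\sqrt{1-1/k}}\ge\frac\delta2 .
\]
\end{lemma}
\begin{proof}
Only the estimate for $R$ is not immediate from the construction.
Using $d_i\ge\delta$ and then the concavity of the square root, the total growth of the other rows is
\[
\sum_{i\ne j}\Big(\sqrt{d_i^2+\delta^2z_i^2}-d_i\Big)
\le\delta\sum_{i\ne j}\Big(\sqrt{1+z_i^2}-1\Big)
\le\delta\Big(\sqrt{k(k-1)}-(k-1)\Big).
\]
Subtracting this from $\delta$ leaves $\delta\big(k-\sqrt{k(k-1)}\big)=\delta/\big(1+\sqrt{1-1/k}\big)$.
\end{proof}

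\section{Proofs for global minimizers}

\subsection{Reduction to the slope}
\label{app:reduction}

\begin{proof}[Proof of Proposition~\ref{prop:slope}]
Let $(x,\V)$ be a global minimizer and let $\W\in\Gr_{n,r}$.
Keeping $x$ fixed, follow a shortest geodesic from $\V$ to $\W$, and call its length $\rho$.
If this curve stays in $S_M$, then $J_0(x,\W)\le J_0(x,\V)+L\rho$, and minimality gives $\gamma(R(\V)-R(\W))\le L\rho$.
Otherwise, consider the longest initial segment contained in the closed set $S_M$.
At its endpoint $J_0=M$, because $\{J_0<M\}$ is open.
Consequently,
\[
J_0(x,\V)+\gamma R(\V)\le J_\gamma(x_0,\V_0)\le M\le J_0(x,\V)+L\rho .
\]
As $R(\W)\ge0$, we reach the same inequality.
Thus $\gamma\sigma(\V)\le L$, which also proves ``$\ge$'' in \eqref{eqn:duality}.

Conversely, let $\|\V_*\|_0\ge r+m$ and $\ell>\sigma(\V_*)$.
Then $\V_*$ is the unique minimizer of $\ell\dist(\cdot,\V_*)+R$.
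Take smooth probability densities $\omega_j$ on the orthogonal group whose supports shrink to the identity, and define
\[
J_0^{(j)}(\V)=\ell\int_{O(n)}\dist(Q\V,\V_*)\,\omega_j(Q)\td Q .
\]
The group acts transitively by isometries, so these functions are smooth, are $\ell$-Lipschitz, and converge uniformly to $\ell\dist(\cdot,\V_*)$.
They are admissible with $\mathcal M$ a point, $M=\max J_0^{(j)}$, and $L\le\ell$.
By compactness, minimizers of $J_0^{(j)}+R$ converge to $\V_*$.
For large $j$ they therefore have at least $r+m$ nonzero rows.
Since $\gamma=1$ here, this forces $\Gamma_{n,r}(m)\ge1/\ell$.
\end{proof}

\subsection{Exact penalization}
\label{app:exact}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
Optimality was shown in Example~\ref{ex:simplex}.
First let $r\ge2$.
For $0<t\le1/(r+1)$, set
\[
f(t)=\big(1+\sqrt{1-t}\big)\frac{\theta}{\sin\theta},\qquad \theta=\arcsin\sqrt{rt}.
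\]
Because $(\arcsin\delta)/\delta$ is increasing, Lemma~\ref{lem:delete} gives $\dist(\V,\V')\le f(1/k)\,(R(\V)-R(\V'))$.
We have
\[
(\log f)'(t)=\frac{r(1/\theta-\cot\theta)}{2\sin\theta\cos\theta}-\frac1{2\sqrt{1-t}\,\big(1+\sqrt{1-t}\big)}.
\]
The first term is at least $1/(3\sqrt{1-t})$, since $r\ge2$, $1/\theta-\cot\theta\ge\theta/3$, and $\cos\theta\le\sqrt{1-t}$.
The subtracted term is smaller than this, since $\sqrt{1-t}>1/2$.
Hence $f(1/k)\le f(1/(r+1))=\kappa_r$ for all $k>r$.
Delete shortest rows until $r$ remain and add the resulting inequalities.

If $r=1$, let the unit vector $u$ span $\V$.
The nearest coordinate axis is at distance $\theta=\arccos\|u\|_\infty$, and $R(\V)=\|u\|_1-1$ is at least as large as both $\cos\theta+\sin\theta-1$ and $\sec\theta-1$.
Both functions agree with $\theta/\kappa_1$ at $0$ and $\pi/4$.
The first is concave, so it is at least $\theta/\kappa_1$ on $[0,\pi/4]$.
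The second is convex, so it is at least $\theta/\kappa_1$ on $[\pi/4,\pi/2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}(a)]
Proposition~\ref{prop:error} gives $\sigma(\V)\ge1/\kappa_r$ whenever $\|\V\|_0>r$.
For $\ell>1/\kappa_r$, let $\V$ minimize $\ell\dist(\cdot,\V_\triangle)+R$.
The triangle inequality gives $\sigma(\V)\le\ell$.
By Example~\ref{ex:simplex}, the minimized function is smaller at $\V_\triangle$ than at any coordinate subspace, so $\|\V\|_0>r$.
For $m=1$ the infimum in \eqref{eqn:duality} is therefore $1/\kappa_r$.
\end{proof}

\subsection{Deleting many rows}
\label{app:many}

Let $\|\V\|_0=r+m$ with $m\ge1$, and write $N=\min\{r,m\}$, $\sigma=\sigma(\V)$, and $K=\pi^2\sigma^2$.
Apply Lemma~\ref{lem:delete} $m$ times.
Let $\V_t$ be the subspace after $t$ steps, $T_t$ the set of rows deleted so far, and $\delta_t$ the norm of the $t$th deleted row just before its deletion.
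Put $A_t=\delta_1+\cdots+\delta_t$.
Surviving rows never become shorter, so $\delta_1\le\cdots\le\delta_m$, and the row norms of the original subspace satisfy
\begin{equation}
\sum_{i\in T_t}d_i\le A_t,\qquad \sum_{i\in T_t}d_i^2\le\min\{\delta_tA_t,\,N\}.
\label{eqn:original_rows}
\end{equation}
By Lemma~\ref{lem:delete} and \eqref{eqn:truncation},
\[
\frac{A_t}2\le R(\V)-R(\V_t)\le\frac{\pi\sigma}2\Big(\sum_{i\in T_t}d_i^2\Big)^{1/2}.
\]
It follows that $A_m\le\sqrt{KN}$ and $A_t\le K\delta_t$.
Taking $t=1$ shows that $K\ge1$.
Also $A_{t-1}=A_t-\delta_t\le e^{-1/K}A_t$, and hence
\begin{equation}
A_t\le\sqrt{KN}\,e^{-(m-t)/K}\qquad(1\le t\le m).
\label{eqn:decay}
\end{equation}

\begin{lemma}
\label{lem:count}
We have $m\le\pi^2\sigma^2(5+\log N)$.
\end{lemma}
\begin{proof}
Put $y=m/K$. We may assume that $y>1$.
Then $t=\lceil K\rceil$ satisfies $t\le m$, $K\le t\le2K$, and $\sigma\le\sqrt t/\pi$.
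Also $m+1\le K(1+y)\le Ke^y$.
Lemma~\ref{lem:short}, \eqref{eqn:original_rows}, and \eqref{eqn:decay} give
\[
(1-1/\pi)K\le\sqrt{m+1}\,A_t\le K\sqrt N\,e^{2-y/2}.
\]
Since $1-1/\pi>e^{-1/2}$, we conclude that $y\le5+\log N$.
\end{proof}

The function $m\mapsto m/(5+\log\min\{r,m\})$ is increasing.
Thus Lemma~\ref{lem:count} and \eqref{eqn:duality} prove the upper bound in \eqref{eqn:two_sided}.

\subsection{Subspaces with many rows and small slope}
\label{app:blocks}

\begin{lemma}
\label{lem:blocks}
Let $\zeta_q=\sum_{a=1}^q1/a$.
If $1\le q\le r$ and $q\zeta_q\le m\le n-r$, then some $\V\in\Gr_{n,r}$ with $\|\V\|_0=r+m$ satisfies
\[
\sigma(\V)\le s+\frac\pi4\sqrt q,\qquad s=\sqrt{c_*m/\zeta_q}.
\]
\end{lemma}
\begin{proof}
The numbers $w_a=m/(a\zeta_q)$, $a\le q$, are at least $1$ and sum to $m$.
We first show that all $\theta_1,\ldots,\theta_q\in[0,\pi/2]$ satisfy
\begin{equation}
\sum_{a\le q}\sqrt{w_a}\,(1-\cos\theta_a)\le s\Big(\sum_{a\le q}\theta_a^2\Big)^{1/2}.
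\label{eqn:layer_cake}
\end{equation}
Let $\nu(t)$ count the indices with $\theta_a>t$.
The sum of $a^{-1/2}$ over these indices is at most $2\sqrt{\nu(t)}$, so by the Cauchy--Schwarz inequality,
\[
\sum_{a\le q}\frac{1-\cos\theta_a}{\sqrt a}
\le\int_0^{\pi/2}2\sqrt{\nu(t)}\,\sin t\td t
\le\sqrt{c_*}\,\Big(\int_0^{\pi/2}2t\,\nu(t)\td t\Big)^{1/2}.
\]
The last integral equals $\sum_a\theta_a^2$, which proves \eqref{eqn:layer_cake}.

Round each $w_a$ up or down to an integer $m_a$ so that $\sum_am_a=m$, and put $m_a=0$ for $q<a\le r$.
Let the columns of $U$ have disjoint supports, with the $a$th column having $m_a+1$ entries equal to $(m_a+1)^{-1/2}$.
Then $\V=\Range(U)$ has $r+m$ nonzero rows, $\Lambda=\diag(\sqrt{m_a+1})$, and $R(\V)=\Tr\Lambda-r$.
Since $\sqrt{w_a+2}\le1+\sqrt{w_a}$,
\begin{equation}
\Lambda\preceq I+\diag(\sqrt{w_1},\ldots,\sqrt{w_q},0,\ldots,0).
\label{eqn:Lambda_blocks}
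\end{equation}

Let $\W$ be at distance $\rho$ from $\V$, with principal angles $\theta_1\ge\cdots\ge\theta_r$.
Choose its orthonormal basis $Y$ so that $C=U^TY$ is symmetric with eigenvalues $\cos\theta_a$.
The rows of $U\Lambda$ have norm at most $1$, so $R(\W)+r\ge\Tr(\Lambda C)$.
By \eqref{eqn:Lambda_blocks}, von Neumann's inequality, and \eqref{eqn:layer_cake},
\[
R(\V)-R(\W)\le\Tr\big(\Lambda(I-C)\big)
\le\sum_{a\le r}(1-\cos\theta_a)+\sum_{a\le q}\sqrt{w_a}\,(1-\cos\theta_a)
\le\frac{\rho^2}2+s\rho .
\]
This suffices when $\rho\le\frac\pi2\sqrt q$.
For larger $\rho$, we use \eqref{eqn:layer_cake} with every angle equal to $\pi/2$ to obtain
$R(\V)-R(\W)\le R(\V)\le\sum_a\sqrt{w_a}\le\frac\pi2s\sqrt q\le s\rho$.
\end{proof}

Take $q=\lfloor\sqrt N\rfloor$.
Then $q\zeta_q\le q^2\le m$ and $\zeta_q\ge\max\{1,\frac12\log N\}\ge(5+\log N)/7$.
The lemma yields
\[
\sigma(\V)\le\Big(\sqrt{c_*}+\frac\pi4\Big)\sqrt{\frac m{\zeta_q}}\le6\sqrt{\frac m{5+\log N}},
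\]
which by \eqref{eqn:duality} is the lower bound in \eqref{eqn:two_sided}.
For large $N$ we may instead take $q=\lfloor N/\log^2N\rfloor$.
Then $\zeta_q\sim\log N$ and $q\zeta_q=o(m)$, so $\sigma(\V)^2\le(1+o(1))\,c_*m/\log N$.
This is the lower bound in \eqref{eqn:asymptotic}.

\subsection{Deleting rows at random}
\label{app:random}

We return to the notation of Appendix~\ref{app:many} and work in $\Gr_{k,r}$, where $k=r+m$.

\begin{lemma}
\label{lem:random}
There is an absolute constant $C_0$ with the following property.
Let $0<\beta<\pi/2$ and $0<\tau\le\cos\beta$.
Let $\phi_i\in[0,\beta]$, with $\phi_i=0$ whenever $d_i>\tau$, and put $\rho^2=\sum_id_i^2\phi_i^2$. Then
\[
\sum_id_i(1-\cos\phi_i)\le\sigma_\tau\,\rho,
\qquad
\sigma_\tau=\sigma+\frac{\tau}{\cos\beta}\big(C_0\sigma+\sqrt m\big).
\]
\end{lemma}
\begin{proof}
Let $\xi_i$ be independent, equal to $1/\cos\phi_i$ with probability $\cos^2\phi_i$ and to $0$ otherwise.
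Then $\E\xi_i=\cos\phi_i$ and $\E\xi_i^2=1$, while the variances of $\xi_i$ and $\xi_i^2$ are $\sin^2\phi_i$ and $\tan^2\phi_i$.
Define
\[
Y=\diag(\xi_i)\,U,\qquad \bar C=\sum_i\cos\phi_i\,u_iu_i^T,\qquad
\varepsilon=\Big(\sum_id_i^4\tan^2\phi_i\Big)^{1/2}\le\frac{\tau\rho}{\cos\beta}.
\]
By independence, $\E\|Y^TY-I\|_F^2=\varepsilon^2$ and $\E\|U^TY-\bar C\|_F^2\le\varepsilon^2$.
Take a polar decomposition $Y=Z(Y^TY)^{1/2}$ with $Z^TZ=I$, which exists even when $Y$ is rank deficient, and set $\W=\Range(Z)$.
Since $\|Z-Y\|_F=\|I-(Y^TY)^{1/2}\|_F\le\|I-Y^TY\|_F$, we have
\begin{equation}
\E\|Z-Y\|_F^2\le\varepsilon^2,\qquad \E\|U^TZ-\bar C\|_F^2\le4\varepsilon^2.
\label{eqn:polar}
\end{equation}

We first estimate the penalty.
Let $y_i$ and $z_i$ denote the row norms of $Y$ and $Z$, and let $\varphi(t)=t-t^2/2$.
By concavity,
\[
R(\W)+\frac r2=\sum_i\varphi(z_i)\le\sum_i\varphi(y_i)+\sum_i(1-y_i)(z_i-y_i).
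\]
Here $\E\sum_i\varphi(y_i)=\sum_id_i\cos\phi_i-r/2$.
The hypotheses give $\cos\phi_i\ge d_i$ for every $i$, so
\[
\E\sum_i(1-y_i)^2=\sum_i(1-2d_i\cos\phi_i+d_i^2)\le\sum_i(1-d_i^2)=m .
\]
The Cauchy--Schwarz inequality and \eqref{eqn:polar} now give
\begin{equation}
\E R(\W)\le R(\V)-\sum_id_i(1-\cos\phi_i)+\sqrt m\,\varepsilon .
\label{eqn:random_penalty}
\end{equation}

We next estimate the distance. The expansion
\[
\arccos^2(1-t)=2\sum_{j\ge1}\frac{(2t)^j}{j^2\binom{2j}{j}}=2t+\frac{t^2}3+\cdots
\]
has positive coefficients and radius of convergence $2$.
Hence $\arccos^2$ is convex on $[0,1]$, and there $\arccos^2c=2(1-c)+\chi(c)^2$ for a function $\chi$ with a finite Lipschitz constant $C_1$.
If $c_a$ are the singular values of $U^TZ$, then $\sum_ac_a\ge\Tr(U^TZ)$, and so
\[
\dist(\V,\W)^2\le\|U-Z\|_F^2+\sum_a\chi(c_a)^2 .
\]
Let $\bar c_a\in[0,1]$ be the eigenvalues of $\bar C$.
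Define $\alpha_1,\alpha_2\ge0$ by $\alpha_1^2=\sum_a2(1-\bar c_a)$ and $\alpha_2^2=\sum_a\chi(\bar c_a)^2$, and note that $\E\|U-Y\|_F^2=\alpha_1^2$.
By \eqref{eqn:polar}, Mirsky's inequality, and Minkowski's inequality,
\[
\E\dist(\V,\W)^2\le(\alpha_1+\varepsilon)^2+(\alpha_2+2C_1\varepsilon)^2 .
\]
If $v_a$ are orthonormal eigenvectors of $\bar C$, then $\bar c_a=\sum_i(u_i^Tv_a)^2\cos\phi_i$ is a convex combination of the $\cos\phi_i$.
Jensen's inequality gives
\[
\alpha_1^2+\alpha_2^2=\sum_a\arccos^2\bar c_a\le\sum_{a,i}(u_i^Tv_a)^2\phi_i^2=\rho^2 .
\]
Therefore $\E\dist(\V,\W)\le\rho+C_0\varepsilon$ with $C_0=1+2C_1$.
The lemma follows by taking expectations in $R(\V)-R(\W)\le\sigma\dist(\V,\W)$ and using \eqref{eqn:random_penalty}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:global}(c)]
Fix $0<\beta<\pi/2$ and $0<y_0<1$.
Below, $o(1)$ refers to $N\to\infty$ with these two parameters fixed, uniformly in everything else. Set
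\[
\tau_-=\frac1{2\sqrt{m+1}},\qquad \tau_+=\frac{\sqrt{N/m}}{\log N}.
\]

We first count rows with norms outside $[\tau_-,\tau_+]$.
By Lemma~\ref{lem:short}, at most $4\sigma^2$ nonzero rows have $d_i<\tau_-$.
Let $t=\lceil2K\log\log N\rceil$.
If $t<m$, then \eqref{eqn:original_rows}, \eqref{eqn:decay}, and Lemma~\ref{lem:count} show that, for large $N$, the number of $i\in T_{m-t}$ with $d_i>\tau_+$ is at most
\[
A_{m-t}/\tau_+\le\sqrt{Km}/\log N\le K .
\]
Recalling that $K\ge1$, we conclude that
\begin{equation}
\#\{i:\tau_-\le d_i\le\tau_+\}\ge m-t-K-4\sigma^2=m-O(\sigma^2\log\log N).
\label{eqn:middle}
\end{equation}
This also holds, trivially, if $t\ge m$.

For $y>0$ define
\[
\psi(y)=\max_{0\le\phi\le\beta}\big[2y(1-\cos\phi)-y^2\phi^2\big]=2y\int_0^\beta(\sin s-ys)_+\td s .
\]
The two expressions agree because $(\sin s)/s$ is decreasing.
For $y\ge1$ the maximum is attained at $\phi=0$.
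Integrating first in $y$ shows that
\begin{equation}
\int_0^1\psi(y)\frac{\td y}y=\int_0^\beta\frac{\sin^2s}s\td s .
\label{eqn:psi_integral}
\end{equation}

Let $\tau\le\tau_+/y_0$.
Then $\tau\le1/(y_0\log N)$, so $\tau\le\cos\beta$ for large $N$.
Since $\sqrt m\le\pi\sigma\sqrt{5+\log N}$, we also have $\sigma_\tau=(1+o(1))\sigma$.
Apply Lemma~\ref{lem:random} with $\phi_i$ attaining the maximum in $\psi(d_i/\tau)$. This gives
\[
\sum_i\psi(d_i/\tau)\le2\sigma_\tau\frac\rho\tau-\frac{\rho^2}{\tau^2}\le\sigma_\tau^2=(1+o(1))\,\sigma^2 .
\]
Integrate with respect to $\mathrm d\tau/\tau$ over $[\tau_-,\tau_+/y_0]$, an interval of measure at most $\frac12\log N$ for large $N$.
Each row counted in \eqref{eqn:middle} contributes at least $I_0=\int_{y_0}^1\psi(y)\td y/y$.
Hence
\[
m\le\Big(\frac1{2I_0}+o(1)\Big)\sigma^2\log N .
\]
By \eqref{eqn:psi_integral}, $2I_0\to c_*$ as $\beta\to\pi/2$ and $y_0\to0$.
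Thus every subspace with exactly $r+m$ nonzero rows has $\sigma^2\ge(1-o(1))\,c_*m/\log N$.
When $N\ge3$, increasing $m$ decreases neither $N$ nor $m/\log N$, so the same bound holds for subspaces with more rows.
Equation~\eqref{eqn:duality} completes the proof.
\end{proof}

\section{Proofs for local minimizers}
\label{app:local}

Put $g=L_*/\gamma$ and $h=H/\gamma$.
In parts (a) and (b) we may suppose that $k=\|\V\|_0>r$.
The first- and second-order necessary conditions on the totally geodesic submanifold $\Gr_{k,r}$ give
\begin{equation}
\|G\|_F\le g,\qquad \Hess R\succeq-hI .
\label{eqn:necessary}
\end{equation}
For a row with $0<d_j<1$, let $z$ be as in \eqref{eqn:geodesic} and put $\mu_j=\sum_{i\ne j}z_i^2/d_i$.
Differentiating $R(\V(t))$ twice at $t=\arcsin d_j$, we obtain
\begin{equation}
h\ge d_j+(1-2d_j^2)\mu_j+d_j^2(1-d_j^2)\sum_{i\ne j}\frac{z_i^4}{d_i^3}.
\label{eqn:curvature}
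\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:local}(a)]
We show that $k>r$ forces $h\ge1/\eta_r$.
If $r=1$ and the unit vector $u$ spans $\V$, then \eqref{eqn:hessian} reads $\Hess R=-\|u\|_1I$, so $h\ge1$.

Let $r\ge2$, let $j$ index a shortest nonzero row, and write $\delta=d_j$ and $p=\delta^2\le r/(r+1)$.
Note that $1\le\mu_j\le1/\delta$.
If $p\le1/2$, then \eqref{eqn:curvature} and concavity in $\delta$ give
\[
h\ge\delta+1-2\delta^2\ge1/\sqrt2>\sqrt{3/8}\ge1/\eta_r .
\]
Suppose that $p>1/2$.
Since $\delta\sum_{i\ne j}d_i\le r-p$, the Cauchy--Schwarz inequality gives
\[
\sum_{i\ne j}\frac{z_i^4}{d_i^3}\ge\frac{\mu_j^2}{\sum_{i\ne j}d_i}\ge\frac{\delta\mu_j^2}{r-p}.
\]
Also $(1-p)/(r-p)\ge1/r^2$, because $p\le r/(r+1)$.
With $s=\delta\mu_j\in[0,1]$, inequality \eqref{eqn:curvature} therefore implies
\[
\delta h\ge p-(2p-1)s+ps^2/r^2 .
\]
For fixed $s$ the right-hand side is affine in $p$.
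At $p=1/2$ it is at least $1/2\ge1/r$.
At $p=r/(r+1)$ it equals $\big(r-(r-1)s+s^2/r\big)/(r+1)$, which is nonincreasing on $[0,1]$ and equals $1/r$ at $s=1$.
Hence $h\ge1/(r\delta)\ge1/\eta_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(b)]
The numbers $\lambda_j=u_j^T\Lambda u_j/d_j^2$ do not depend on the basis.
If $d_j<1$, the basis used in \eqref{eqn:geodesic} shows that $\lambda_j=d_j+(1-d_j^2)\mu_j$.
Dropping the last term of \eqref{eqn:curvature} and multiplying by $1-d_j^2$ gives
\[
h(1-d_j^2)\ge(1-2d_j^2)\lambda_j+d_j^3 .
\]
This remains true if $d_j=1$, since then $e_j\in\V$ and $\lambda_j=1$.
We multiply by $d_j$ and sum over $j$.
With $B=U^TDU$, the sums that arise are
\begin{gather*}
\sum_j(d_j-d_j^3)=\Tr(\Lambda-B),\qquad \sum_jd_j\lambda_j=\Tr(\Lambda^2),\\
\sum_jd_j^3\lambda_j=\Tr(\Lambda B),\qquad \sum_jd_j^4=\|DU\|_F^2\ge\|B\|_F^2 .
\end{gather*}
It follows that
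\[
\|\Lambda-B\|_F^2\le h\Tr(\Lambda-B)\le h\sqrt r\,\|\Lambda-B\|_F .
\]
Since $0\preceq B\preceq I$, we obtain $\|\Lambda\|_F\le(1+h)\sqrt r$.
Now \eqref{eqn:pythagoras} and \eqref{eqn:necessary} give $k\le r(1+h)^2+g^2$.
\end{proof}

The sharpness assertions rest on a converse to \eqref{eqn:necessary}.

\begin{lemma}
\label{lem:realize}
Let $\|\V\|_0=k$, and suppose that $\Hess R\succ-hI$ at $\V$ on $\Gr_{k,r}$.
Let $J_0\ge0$ be any smooth function on $\Gr_{n,r}$ with gradient $-\gamma G$ and Hessian $\gamma hI$ at $\V$, where $G$ is padded with zero rows.
Then $\V$ is a strict local minimizer of $J_\gamma$ on $\Gr_{n,r}$.
\end{lemma}
\begin{proof}
Let $T$ be the complement of the support of $\V$, and write $J_\gamma/\gamma=F+E$ with $E(\W)=\sum_{i\in T}d_i(\W)$.
The function $F$ is smooth near $\V$ in $\Gr_{n,r}$ and its gradient vanishes at $\V$, so it is $\frac12$-Lipschitz in a small neighborhood.
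On $\Gr_{k,r}$ its Hessian at $\V$ is positive definite, so there $\V$ is a strict local minimizer of $F$.
For $\W$ near $\V$, let $\W'\in\Gr_{k,r}$ be obtained by setting the coordinates in $T$ to zero.
By \eqref{eqn:truncation}, $\dist(\W,\W')\le\frac\pi2E(\W)$. Hence
\[
F(\W)+E(\W)\ge F(\W')+(1-\pi/4)E(\W)\ge F(\V),
\]
and equality forces $\W=\W'=\V$.
\end{proof}

\begin{proof}[Proof of sharpness in Theorem~\ref{thm:local}]
Let $h>1/\eta_r$.
If $r=1$, apply Lemma~\ref{lem:realize} to the span of $e_1\cos\phi+e_2\sin\phi$ with small $\phi>0$, where $\Hess R=-(\cos\phi+\sin\phi)I$.
If $r\ge2$, identify $\Gr_{r+1,r}$ locally and isometrically with the sphere of unit normal vectors $v$.
Then $R=\sum_i\omega(v_i)-r$ with $\omega(s)=\sqrt{1-s^2}$.
At $\V_\triangle$ every $v_i$ equals $s=(r+1)^{-1/2}$, and
\[
\Hess R=\big(\omega''(s)-\omega'(s)/s\big)I=-s^2(1-s^2)^{-3/2}I=-I/\eta_r .
\]
Lemma~\ref{lem:realize} applies again.
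In both cases we obtain a strict local minimizer with $r+1$ nonzero rows whenever $\gamma<\eta_rH$.

Finally, let $1\le b<h^2$ and $0\le t<g^2$ be integers with $rb+t\le n$.
Take $r$ columns with disjoint supports, each containing $b$ ones.
Add $t$ entries equal to $\varepsilon>0$ to the first column in unused rows, and normalize the columns.
The matrix $\Lambda$ is diagonal, and its entries are the $\ell^1$ norms of the columns.
As $\varepsilon\to0$ we have $\Lambda\to\sqrt b\,I$, and so $\|G\|_F^2\to t$ by \eqref{eqn:pythagoras}.
For small $\varepsilon$, therefore, $\|G\|_F<g$ and $\|\Lambda\|_{\mathrm{op}}<h$.
By \eqref{eqn:hessian} and Lemma~\ref{lem:realize}, this subspace with $rb+t$ nonzero rows is a strict local minimizer for an objective satisfying the stated bounds.
\end{proof}

\end{document}
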